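# MNL-Bandit: A Path-Counting Approach to Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the MNL-Bandit problem, in which a seller repeatedly chooses an assortment from $N$ products and learns a multinomial logit (MNL) choice model from the responses of $T$ consumers. Agrawal, Avadhanula, Goyal and Zeevi showed that their upper confidence bound policy has regret $O(\sqrt{NT\log NT}+N\log^2 NT)$. Their proof, like the later variants known to us, rests on tail bounds for geometric random variables. We give a short, self-contained proof of the same bound, for the same policy and under the same assumptions. The data on each product form a lattice path. Counting paths and applying the AM–GM inequality gives a single estimate that yields both sides of the confidence interval. No moment generating function or external concentration inequality is needed, and the constants are explicit.

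## 1. Introduction

### 1.1. Overview of the problem

A seller who does not know consumer preferences must learn them from the assortments it displays, and it loses revenue while experimenting. Agrawal et al. (2019) study this trade-off under the MNL model. Their policy repeats an assortment until some consumer buys nothing, updates an upper confidence bound (UCB) for each product, and then re-optimizes. Their main result (Theorem 1) bounds its regret by $C_1\sqrt{NT\log NT}+C_2N\log^2NT$. The purpose of this paper is to give a simpler proof of that theorem.

**Related literature.** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) analyzed policies that explore first and exploit afterwards. Agrawal et al. (2019) removed the need to know the gap between the best and second-best assortments. Chen and Wang (2018) showed that their rate is optimal up to logarithmic factors.

The analysis of Agrawal et al. (2019) shows that the purchase counts between no-purchases are i.i.d. geometric, proves Chernoff bounds for such variables, and converts these into data-dependent intervals. Dong et al. (2020) follow the same plan for a policy with deferred updates. The shortest route we know in the literature substitutes the sharper tail bounds of Jin et al. (2019). It still requires the geometric law, a Chernoff optimization for each tail, estimates of the exponent in three ranges, and the conversion to data-dependent intervals.

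Saha and Gaillard (2024) avoid geometric variables by using a different policy, built on pairwise comparisons. They apply Bernstein-type bounds to win probabilities, convert these into bounds on the MNL parameters, and separately control the number of comparisons. In the present setting this gives $O(\sqrt{NT}\log T)$ as $T\to\infty$. Chen et al. (2026) analyze UCB policies for MNL models with position effects.

Several of our ingredients are borrowed.

- The comparisons between two fixed alternatives behave like coin tosses. This is the independence of irrelevant alternatives (Luce 1959), used for adaptively chosen sets by Saha and Gopalan (2019, Lemma 1) and Saha and Gaillard (2024). The latter also exchange choice probabilities for indicators, as we do in (A.1).
- Our estimate of a binomial term starts from the method of types (Cover and Thomas 2006, Section 11.1). Binomial bounds on the square-root scale go back to Okamoto (1959).
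- Linearizing a ratio at its optimal value is standard (Dinkelbach 1967). For MNL revenues, see Rusmevichientong et al. (2010) and Dong et al. (2020).
- The use of optimism and the final summation of interval widths follow Agrawal et al. (2019).

### 1.2. Contributions

**A short proof at full strength.** Our main observation is that, on the square-root scale, the index of Agrawal et al. is sandwiched between two shifts of the purchase count, and that deviations on this scale can be bounded by counting paths. Two further shortcuts handle the revenue function and the epoch lengths.

| Task | Agrawal et al. (2019) | This paper |
|---|---|---|
| Law and concentration of the estimates | Moment generating function, i.i.d. property, Chernoff bounds in four cases (Lemma A.1, Corollary A.1, Theorem 5) | A path count and AM–GM (Lemma 4.1) |
| Data-dependent intervals | Three further tail bounds, with case distinctions (Lemma D.1, Corollary D.1, Lemmas A.2 and 4.1) | Completing a square (3.2) and a union bound |
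| Regret in an epoch | Monotonicity and Lipschitz lemmas (Lemmas A.3, A.4, 4.2 and 4.3) | One affine function (Lemma 4.2) |
| From time steps to epochs | Two conditioning arguments on epoch lengths | One identity (A.1), exact even when the last epoch is unfinished |

**Explicit constants and an extension.** The proof gives $C_1=59$ and $C_2=554$. It also applies when the seller re-optimizes after every consumer.

**Outline.** Sections 2 and 3 recall the problem and the policy. Section 4 states the theorem and the two lemmas behind it, and Section 5 gives the extension. Appendix A contains the complete proof.

## 2. Problem formulation

**The basic assortment problem.** Product $i\in\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown attraction parameter $v_i\ge0$. The no-purchase option is labeled $0$ and has $v_0=1$. Let $\mathcal S$ be a nonempty family of feasible assortments, and write $V(S)=\sum_{i\in S}v_i$.

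At time $t$ the seller offers $S(t)\in\mathcal S$, chosen on the basis of the past, and observes a choice $c_t\in S(t)\cup\{0\}$. If $\mathcal H_t$ is the history up to and including this offer, then
$$
\mathbb P(c_t=i\mid\mathcal H_t)=\frac{v_i}{1+V(S(t))},\qquad i\in S(t)\cup\{0\}.\tag{2.1}
$$
The expected revenue of $S$ under a parameter vector $\mathbf w\ge0$ is
$$
R(S,\mathbf w)=\frac{\sum_{i\in S}r_iw_i}{1+\sum_{i\in S}w_i}.
$$

**The online problem.** Let $S^*$ maximize $R(\cdot,\mathbf v)$ over $\mathcal S$, and put $R^*=R(S^*,\mathbf v)\in[0,1]$. The regret of a policy is
$$
\mathrm{Reg}(T,\mathbf v)=\mathbb E\sum_{t=1}^T\big(R^*-R(S(t),\mathbf v)\big).
$$
Agrawal et al. describe $\mathcal S$ by totally unimodular constraints, so that maximizers can be computed efficiently. The regret bound does not need this. All logarithms are natural.

## 3. The policy

### 3.1. Challenges and overview

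The policy estimates $v_i$ by the average number of purchases of $i$ between consecutive no-purchases. Three features make this estimate awkward to analyze. The samples are unbounded, the interval must narrow when $v_i$ is small, and its width is computed from the estimate itself.

We therefore work with two counts. The **tally** of product $i$ at any moment is the pair $(a,n)$, where $a$ is the number of purchases of $i$ so far and $n$ is the number of no-purchases that occurred while $i$ was on offer. The tally starts at $(0,0)$ and moves by steps $(1,0)$ and $(0,1)$. Comparing $\sqrt a$ with $\sqrt{v_in}$ will deal with all three difficulties.

### 3.2. Details of the policy

Time is divided into epochs. In epoch $\ell$ an assortment $S_\ell$ is offered until a no-purchase occurs. Let $T_i(\ell)$ be the number of sets among $S_1,\dots,S_\ell$ that contain $i$, and put
$$
\beta_\ell=48\log(\sqrt N\ell+1).
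$$
If $(a,n)$ is the tally of $i$ at the end of epoch $\ell$, then $n=T_i(\ell)$. For $n\ge1$, the estimate of Agrawal et al. is $\bar v_{i,\ell}=a/n$, and their index $v^{\sf UCB}_{i,\ell}$, which we abbreviate to $u_{i,\ell}$, is
$$
u_{i,\ell}=\bar v_{i,\ell}+\sqrt{\frac{\bar v_{i,\ell}\,\beta_\ell}{n}}+\frac{\beta_\ell}{n}=\frac{a+\sqrt{a\beta_\ell}+\beta_\ell}{n}.\tag{3.1}
$$
As long as $n=0$, the index keeps its initial value $1$.

**Algorithm 1 (Agrawal et al. 2019).** Set $u_{i,0}=1$ for all $i$. For $\ell=1,2,\dots$, until the horizon is reached:

1. Choose $S_\ell\in\arg\max_{S\in\mathcal S}R(S,\mathbf u_{\ell-1})$, breaking ties arbitrarily.
2. Offer $S_\ell$ until a no-purchase occurs.
3. Compute $u_{i,\ell}$ for every product $i$.

The only property of (3.1) that we use is that, for $n\ge1$,
$$
\sqrt a+\tfrac12\sqrt{\beta_\ell}\;\le\;\sqrt{n\,u_{i,\ell}}\;\le\;\sqrt a+\sqrt{\beta_\ell}.\tag{3.2}
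$$
Both inequalities follow by squaring.

## 4. Main results

The assumptions are those of Agrawal et al. (2019).

**Assumption 4.1.**

1. $v_i\le v_0=1$ for every product $i$.
2. Every subset of a feasible assortment is feasible.

**Theorem 1 (Performance bound for Algorithm 1).** *Under Assumption 4.1, for all $N,T\ge1$, Algorithm 1 satisfies*
$$
\mathrm{Reg}(T,\mathbf v)\le6\sqrt{NT\beta_T}+\tfrac94N\beta_T(1+\log T)+N+5\tag{4.1}
$$
*and*
$$
\mathrm{Reg}(T,\mathbf v)\le59\sqrt{NT\log NT}+554\,N\log^2NT.\tag{4.2}
$$

### 4.1. Proof outline

**Confidence intervals.** A tally is unlikely ever to visit a given point at which $\sqrt a$ is far from $\sqrt{v_in}$ (Lemma 4.1). Away from such points, (3.2) places the index slightly above $v_i$.

**Validity of the optimistic assortment.** When no index is below its parameter, the regret of an epoch is at most the total excess of the offered indices (Lemma 4.2).

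**Bounding the regret.** We charge the regret to the times at which nothing is bought, and add up the excesses product by product (Appendix A.3).

### 4.2. Upper confidence bounds

The following is the only concentration estimate in the paper. It is proved in Appendix A.1.

**Lemma 4.1 (Path counting).** *For any policy, any product $i$ and any integers $a\ge0$ and $n\ge1$,*
$$
\mathbb P\big(\text{the tally of }i\text{ ever equals }(a,n)\big)\le\exp\left(-\frac{(\sqrt a-\sqrt{v_in})^2}{1+v_i}\right).
$$

### 4.3. Optimistic estimate and regret in an epoch

Clearing the denominator of the revenue gap gives a function that is affine in the parameters:
$$
D(S,\mathbf w):=\Big(1+\sum_{i\in S}w_i\Big)\big(R^*-R(S,\mathbf w)\big)=R^*-\sum_{i\in S}(r_i-R^*)\,w_i.\tag{4.3}
$$
The regret charged to an epoch that offers $S$ will be $D(S,\mathbf v)$. The next lemma, proved in Appendix A.2, bounds it.

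**Lemma 4.2 (Optimism).** *If $u_i\ge v_i$ for all $i$, and $S$ maximizes $R(\cdot,\mathbf u)$ over $\mathcal S$, then*
$$
D(S,\mathbf v)\le\sum_{i\in S}(u_i-v_i).
$$

## 5. Extension: re-optimizing after every consumer

The proof never uses the fact that the offer stays fixed within an epoch. Consider the following policy, which is in the spirit of Saha and Gaillard (2024). Before each consumer arrives, evaluate the indices at the current tallies, with $\ell$ equal to the number of no-purchases so far. Then offer an assortment that maximizes the revenue under these indices.

**Corollary 5.1.** *Under Assumption 4.1, this policy also satisfies (4.1) and (4.2).*

*Proof.* Let $S_{\ell+1}$ and $\mathbf u_\ell$ denote the offer and the indices in force at the $(\ell+1)$th no-purchase. If that no-purchase occurs by time $T$, then $u_{i,\ell}$ was computed from a tally $(a,n)$ with $n=T_i(\ell)\le\ell$ and $a+n\le T$. With this notation, Appendix A.3 applies unchanged. ∎

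## 6. Conclusions and future work

**Summary and main insights.** The regret bound for the MNL-Bandit follows from two elementary facts. Each tally moves according to a fixed coin, whatever the policy does, and the revenue gap is affine once its denominator is cleared.

**Limitations and future research.** We have treated only the main theorem of Agrawal et al. (2019), and we have not optimized the constants. Lemma 4.1 holds for all $v_i\ge0$, so it may also shorten their analysis of the case in which some $v_i$ exceeds $v_0$.

## Appendix A. Proof of Theorem 1

### A.1. Counting paths: Proof of Lemma 4.1

Put $p=v_i/(1+v_i)$ and $q=1/(1+v_i)$. The tally moves at time $t$ exactly when $i\in S(t)$ and $c_t\in\{i,0\}$. By (2.1), given $\mathcal H_t$ and given that a move occurs at time $t$, the step is $(1,0)$ with probability $p$ and $(0,1)$ with probability $q$.

Fix a lattice path from $(0,0)$ to $(a,n)$. Let $F_k$ be the event that the tally makes at least $k$ moves and that its first $k$ moves follow this path. Summing over the possible times of move $k+1$ gives $\mathbb P(F_{k+1})\le p\,\mathbb P(F_k)$ or $\mathbb P(F_{k+1})\le q\,\mathbb P(F_k)$, according to the direction of that step. So the path is followed with probability at most $p^aq^n$. There are $\binom ma$ such paths, where $m=a+n$.

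Let $x=a/m$ and $y=n/m$. Since $\binom ma x^ay^n\le(x+y)^m=1$, we have
$$
\binom ma p^aq^n\le\Big(\frac px\Big)^a\Big(\frac qy\Big)^n\le\big(\sqrt{px}+\sqrt{qy}\big)^{2m}=\Big(1-\big(\sqrt{qx}-\sqrt{py}\big)^2\Big)^m\le e^{-(\sqrt{qa}-\sqrt{pn})^2}.
$$
Factors with exponent $a=0$ are read as $1$. The second inequality is AM–GM for $a$ copies of $\sqrt{p/x}$ and $n$ copies of $\sqrt{q/y}$. The equality follows from $(p+q)(x+y)=1$. Finally, $(\sqrt{qa}-\sqrt{pn})^2=(\sqrt a-\sqrt{v_in})^2/(1+v_i)$. ∎

### A.2. The optimistic assortment: Proof of Lemma 4.2

The set $Q=\{i\in S^*:r_i\ge R^*\}$ is feasible by Assumption 4.1, and (4.3) gives
$$
D(Q,\mathbf u)\le D(Q,\mathbf v)\le D(S^*,\mathbf v)=0.
$$
Hence $R(S,\mathbf u)\ge R(Q,\mathbf u)\ge R^*$, so $D(S,\mathbf u)\le0$. Therefore
$$
D(S,\mathbf v)\le D(S,\mathbf v)-D(S,\mathbf u)=\sum_{i\in S}(r_i-R^*)(u_i-v_i)\le\sum_{i\in S}(u_i-v_i).\qquad∎
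$$

### A.3. Putting it all together: Proof of Theorem 1

**From time steps to epochs.** Let $L\le T$ be the number of no-purchases up to time $T$. By (2.1), $(1+V(S(t)))\mathbf 1\{c_t=0\}$ has conditional mean $1$ given $\mathcal H_t$. The offer at the $\ell$th no-purchase is $S_\ell$. So for every $f:\mathcal S\to\mathbb R$,
$$
\mathbb E\sum_{t=1}^Tf(S(t))=\mathbb E\sum_{\ell=1}^L\big(1+V(S_\ell)\big)f(S_\ell).\tag{A.1}
$$
Taking $f=R^*-R(\cdot,\mathbf v)$ and then $f=1$ gives
$$
\mathrm{Reg}(T,\mathbf v)=\mathbb E\sum_{\ell=0}^{L-1}D(S_{\ell+1},\mathbf v),\qquad\quad\mathbb E\sum_{i=1}^Nv_iT_i(L)\le T.\tag{A.2}
$$

**Confidence intervals.** Let $\mathcal A_k$ be the event that the tally of some product $i$ ever visits a point $(a,n)$ with
$$
0\le a<k,\qquad1\le n\le k,\qquad\big|\sqrt a-\sqrt{v_in}\big|>\tfrac12\sqrt{\beta_k}.
$$
The event $\mathcal A_0$ is empty. For $k\ge1$, Lemma 4.1, the assumption $v_i\le1$ and a union bound give
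$$
\mathbb P(\mathcal A_k)\le Nk^2e^{-\beta_k/8}=\frac{Nk^2}{(\sqrt Nk+1)^6}\le\frac1{N^2k^4}.\tag{A.3}
$$

Let $0\le\ell<L$, and suppose that neither $\mathcal A_\ell$ nor $\mathcal A_T$ occurs. We claim that for every product $i$,
$$
0\le u_{i,\ell}-v_i\le\delta_i(T_i(\ell)),\qquad\text{where }\ \delta_i(0)=1,\quad\delta_i(n)=3\sqrt{\frac{v_i\beta_T}n}+\frac{9\beta_T}{4n}\ \ (n\ge1).\tag{A.4}
$$
Let $(a,n)$ be the tally from which $u_{i,\ell}$ is computed, so that $n=T_i(\ell)\le\ell$ and $a+n\le T$. If $n=0$, then $u_{i,\ell}=1$ and the claim holds. Now let $n\ge1$.

- If $u_{i,\ell}<v_i$, then (3.2) gives $\sqrt a+\frac12\sqrt{\beta_\ell}<\sqrt{v_in}$. In particular $a<n\le\ell$, so $\mathcal A_\ell$ occurs, a contradiction.
- Since $\mathcal A_T$ does not occur, (3.2) gives $\sqrt{n\,u_{i,\ell}}\le\sqrt a+\sqrt{\beta_T}\le\sqrt{v_in}+\frac32\sqrt{\beta_T}$. Squaring yields the upper bound in (A.4).

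**Bounding the regret.** We always have $D(S,\mathbf v)\le N+1$. So Lemma 4.2 and (A.4) show that, on every sample path and for $0\le\ell<L$,
$$
D(S_{\ell+1},\mathbf v)\le\sum_{i\in S_{\ell+1}}\delta_i(T_i(\ell))+(N+1)\,\mathbf 1\{\mathcal A_\ell\cup\mathcal A_T\}.
$$
We sum over $\ell$ and take expectations. By (A.3) and $L\le T$, the indicator terms contribute at most
$$
\frac{N+1}{N^2}\Big(\sum_{\ell\ge1}\ell^{-4}+T^{-3}\Big)<5.
$$
As $\ell<L$ runs over the indices with $i\in S_{\ell+1}$, the count $T_i(\ell)$ takes each of the values $0,\dots,T_i(L)-1$ once. Using (A.2), $\sum_{n=1}^kn^{-1/2}\le2\sqrt k$ and $\sum_{n=1}^Tn^{-1}\le1+\log T$, we obtain
$$
\mathrm{Reg}(T,\mathbf v)\le6\sqrt{\beta_T}\;\mathbb E\sum_{i=1}^N\sqrt{v_iT_i(L)}+\tfrac94N\beta_T(1+\log T)+N+5.
$$
By Cauchy–Schwarz and (A.2), the remaining expectation is at most $\big(N\,\mathbb E\sum_iv_iT_i(L)\big)^{1/2}\le\sqrt{NT}$. This proves (4.1).

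If $NT\ge2$, then $\beta_T\le96\log NT$ and $1\le\frac32\log NT$, and substituting these into (4.1) gives (4.2). If $N=T=1$, the policy offers the single product whenever it is feasible and $r_1>0$, so the regret is zero and (4.2) holds as well. ∎
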